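# A Short Proof of the Influence Function of Halfspace Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The halfspace depth of a point under point-mass contamination is written as the minimum of two explicit terms. The identity is proved by exchanging an infimum with a minimum, and it holds for every probability distribution on $\mathbb R^p$ and every position of the contaminating point. Romanazzi's influence function follows in one further line. When there are both optimal halfspaces containing the contaminating point and optimal halfspaces omitting it, the value obtained agrees with his derivation but not with his summary formula, which is shown to be the derivative from the left. The same exchange gives his results on the leave-one-out values and regions of halfspace depth.

*AMS subject classifications:* 62G35, 62H12.

*Key words and phrases:* contamination; depth region; halfspace depth; influence function.

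## 1. INTRODUCTION

Halfspace depth [9] ranks a point by how little probability a closed halfspace containing it can carry. The ranking needs no parametric model, and its upper level sets serve as multivariate medians and quantile regions. It is therefore useful to know how it reacts to contamination. Donoho and Gasko [3] studied the breakdown point of the deepest point, and Chen and Tyler [2] its influence function and maximum bias.

For the depth of a fixed point, the basic result is due to Romanazzi [7]: the influence function takes at most two values, $-d$ and $1-d$, where $d$ is the depth. He splits the halfspaces according to whether they contain the contaminating point and compares the two resulting infima in three cases. A fourth case covers contamination at the point itself. Wang and Serfling [10] obtain influence functions for a wider class of depths defined by infima over sets. The formula can also be deduced from the directional differentiability of the infimum of a bounded function, established by Römisch [8] and Cárcamo, Cuevas and Rodríguez [1, Theorem 2.1].

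The present note proves the result from a single identity, with no comparison of cases and no differentiability theorem. The identity also gives the depth exactly at every level of contamination. One correction to the statement is unavoidable. When the two infima are equal, the derivation in [7, Section 3.1] yields $-d$, while the formula summarizing it yields $1-d$. The first value is the correct one.

Section 2 fixes the notation. Section 3 contains the theorem, its proof and some consequences. Section 4 treats the removal of mass, and with it the sample influence values and the depth regions. Section 5 gives two exact examples, and Section 6 compares the proof with earlier ones.

## 2. HALFSPACE DEPTH

Let $F$ be a Borel probability distribution on $\mathbb R^p$, $p\geq1$, and write $P_F(H)$ for the mass of a set $H$. Let $\mathscr H_x$ be the family of closed halfspaces containing $x$.

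**Definition 1.** The halfspace depth of $x$ and the depth region of level $\alpha\geq0$ are
$$
d_{HS}(x;F)=\inf_{H\in\mathscr H_x}P_F(H),\qquad D_{HS}(\alpha;F)=\{x: d_{HS}(x;F)\geq\alpha\}.
$$

A halfspace attaining the infimum is called *optimal*. There may be many, or none [5].

For fixed $x,z\in\mathbb R^p$ we abbreviate
$$
d=d_{HS}(x;F),\qquad a=\inf_{H\in\mathscr H_x,\ z\in H}P_F(H),\qquad b=\inf_{H\in\mathscr H_x,\ z\notin H}P_F(H),
$$
with $\inf\emptyset=+\infty$. Thus $d=\min\{a,b\}$. In [7], $a$ and $b$ are denoted by $d^{(z)}_{HS}(x;F)$ and $d^{(\bar z)}_{HS}(x;F)$.

**Definition 2.** Let $F_\varepsilon=(1-\varepsilon)F+\varepsilon\delta_z$, where $\delta_z$ is the unit mass at $z$. The influence function [4] of the depth of $x$ is
$$
IF(z;d_{HS}(x;F))=\lim_{\varepsilon\to0^+}\frac{d_{HS}(x;F_\varepsilon)-d}{\varepsilon}.
$$

## 3. INFLUENCE FUNCTION

### 3.1. *The formula and its proof*

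**Theorem 1.** *For every $F$, all $x,z\in\mathbb R^p$ and $0<\varepsilon<1$,*
$$
d_{HS}(x;F_\varepsilon)=\min\{(1-\varepsilon)d+\varepsilon,\ (1-\varepsilon)b\}.\tag{1}
$$
*The influence function exists and equals*
$$
IF(z;d_{HS}(x;F))=\begin{cases}1-d,& a<b,\\ -d,& a\geq b.\end{cases}\tag{2}
$$

*Proof.* Put $Q(H)=+\infty$ if $z\in H$ and $Q(H)=P_F(H)$ otherwise, so that $\inf_{\mathscr H_x}Q=b$. For every $H\in\mathscr H_x$,
$$
P_{F_\varepsilon}(H)=\min\{(1-\varepsilon)P_F(H)+\varepsilon,\ (1-\varepsilon)Q(H)\},
$$
since the first entry is selected exactly when $z\in H$. The infimum of a minimum is the minimum of the infima, which gives (1). Hence, as $\varepsilon\to0^+$,
$$
\frac{d_{HS}(x;F_\varepsilon)-d}{\varepsilon}=\min\Big\{1,\ \frac{1-\varepsilon}{\varepsilon}(b-d)\Big\}-d\ \longrightarrow\ \mathbf 1\{b>d\}-d .
$$
This is (2), because $d=\min\{a,b\}$. ∎

The proof includes $z=x$, where $b=+\infty$. It uses no property of halfspaces, so $\mathscr H_x$ may be replaced by any nonempty family of measurable sets.

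### 3.2. *Consequences*

1. The influence function lies in $[-1,1]$ and takes at most two values, which differ by one.

2. Formula (1) shows how far the linear approximation $d+\varepsilon\, IF$ is exact. If $b=d$ or $z=x$, it is exact for all $0<\varepsilon<1$. If $d<b<\infty$, it is exact up to
$$
\varepsilon_0=\frac{b-d}{1+b-d}.
$$
There the depth reaches its maximum $b/(1+b-d)$, and afterwards it equals $(1-\varepsilon)b$. Large contamination at any $z\neq x$ therefore drives the depth of $x$ to zero.

3. Let $A_x$ be the set of points $z$ at which the influence function is $1-d$. The inequality $b\geq d+\eta$ says that every $H\in\mathscr H_x$ of mass less than $d+\eta$ contains $z$. Hence
$$
A_x=\bigcup_{\eta>0}\ \bigcap\{H\in\mathscr H_x: P_F(H)<d+\eta\}.
$$
As a nested union of convex sets, $A_x$ is convex. It is contained in *every* optimal halfspace, so membership of $z$ in just one of them does not suffice for the upper value.

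4. Suppose that every hyperplane through $x$ has probability zero. For unit vectors $u$, let $H_u=\{y:u^T(y-x)\geq0\}$, and let $U$ be the set of minimizers of $g(u)=P_F(H_u)$. By dominated convergence $g$ is continuous, so $U\neq\emptyset$. Every member of $\mathscr H_x$ contains some $H_u$, so $d=\min g$ and, for $z\neq x$,
$$
b=\inf_{u^T(z-x)<0}g(u)=\min_{u^T(z-x)\leq0}g(u).
$$
It follows that
$$
A_x=\{x\}\cup\bigcap_{u\in U}\operatorname{int}H_u .
$$
If moreover $U=\{u\}$, the influence function equals $\mathbf 1\{z\in H_u\}-d$ for $F$-almost all $z$. It then has mean $0$ and variance $d(1-d)$, as in [7, Section 3.2].

## 4. SAMPLE INFLUENCE

Let $X_1,\dots,X_n$, $n\geq2$, be any points of $\mathbb R^p$, repetitions allowed. Write $\hat F_n$ for their empirical distribution and $\hat F^{(i)}_{n-1}$ for the one with $X_i$ deleted. The sample influence value of $X_i$ is
$$
SI(X_i;x)=-(n-1)\big(d_{HS}(x;\hat F^{(i)}_{n-1})-d_{HS}(x;\hat F_n)\big).
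$$
With $F=\hat F_n$ and $z=X_i$, we have $\hat F^{(i)}_{n-1}=F_\varepsilon$ for $\varepsilon=-1/(n-1)$. Thus $SI$ is the difference quotient of Definition 2 at a negative value of $\varepsilon$.

### 4.1. *Depth values*

For $\varepsilon<0$ the measure $F_\varepsilon$ may be signed. We define its depth by the same infimum as before.

**Proposition 1.** *For every $F$, all $x,z\in\mathbb R^p$ and $\varepsilon<0$,*
$$
d_{HS}(x;F_\varepsilon)=\min\{(1-\varepsilon)d,\ (1-\varepsilon)a+\varepsilon\}.\tag{3}
$$
*The derivative from the left at $\varepsilon=0$ is $\mathbf 1\{a\leq b\}-d$. For $F=\hat F_n$ and $z=X_i$, this is also the value of $SI(X_i;x)$.*

*Proof.* Put $R(H)=P_F(H)$ if $z\in H$ and $R(H)=+\infty$ otherwise. Since $\varepsilon<0$,
$$
P_{F_\varepsilon}(H)=\min\{(1-\varepsilon)P_F(H),\ (1-\varepsilon)R(H)+\varepsilon\},
$$
and taking infima gives (3). The difference quotient is therefore
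$$
\max\Big\{0,\ 1+\frac{1-\varepsilon}{\varepsilon}(a-d)\Big\}-d,
$$
which tends to $\mathbf 1\{a=d\}-d=\mathbf 1\{a\leq b\}-d$ as $\varepsilon\to0^-$. In the sample case $(1-\varepsilon)/\varepsilon=-n$ and $n(a-d)$ is a nonnegative integer, so the quotient already equals its limit. ∎

The expression $\mathbf 1\{a\leq b\}-d$ is the summary formula of [7, Section 3.1]. It is correct for removal of mass, and it gives the sample values of [7, Section 4.1]. It differs from the influence function (2) exactly when $a=b$.

### 4.2. *Depth regions*

The next statement contains Propositions 1 and 2 of [7].

**Proposition 2.** *Let $k=n\,d_{HS}(X_i;\hat F_n)$. For every integer $h\geq0$,*
$$
D_{HS}\Big(\frac{h+1}{n};\hat F_n\Big)\subseteq D_{HS}\Big(\frac{h}{n-1};\hat F^{(i)}_{n-1}\Big)\subseteq D_{HS}\Big(\frac hn;\hat F_n\Big),
$$
*and the second inclusion is an equality if $h<k$.*

*Proof.* Let $N=n\,d_{HS}(x;\hat F_n)$ and $N'=(n-1)\,d_{HS}(x;\hat F^{(i)}_{n-1})$. Formula (3) reads $N'=\min\{N,\,na-1\}$. Since $na\geq N$, we get $N-1\leq N'\leq N$, which gives both inclusions. Every halfspace counted in $a$ contains $X_i$, so also $na\geq k$. If $h<k$ and $N\geq h$, then $N'\geq\min\{N,k-1\}\geq h$. ∎

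To describe the addition of a point $X_{n+1}$, apply the proposition to the enlarged sample with $i=n+1$, at levels $h$ and $h-1$. For integers $h\geq1$ this gives
$$
D_{HS}\Big(\frac hn;\hat F_n\Big)\subseteq D_{HS}\Big(\frac h{n+1};\hat F_{n+1}\Big)\subseteq D_{HS}\Big(\frac{h-1}n;\hat F_n\Big).
$$
The first inclusion is an equality if $h<(n+1)\,d_{HS}(X_{n+1};\hat F_{n+1})$.

## 5. ILLUSTRATIONS

### 5.1. *A tie*

Let $F$ be uniform on the unit square, let $x$ be its center and let $z\neq x$. Every line through $x$ bisects the square, so $a=b=d=1/2$. The halfplane $\{y:(z-x)^T(y-x)\leq0\}$ omits $z$ and has perturbed mass $(1-\varepsilon)/2$. No member of $\mathscr H_x$ has less.

The influence function is therefore $-1/2$, in agreement with (2). The summary formula of [7] gives $+1/2$, which is also the value reported for this example in [7, Section 3.2]. The correction is thus needed even for a distribution with a density.

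### 5.2. *A turning point*

Let $F$ be uniform on $[0,1]$, $x=1/4$ and $z<1/4$. Then $d=1/4$ and $b=3/4$, so
$$
d_{HS}(x;F_\varepsilon)=\min\Big\{\frac{1+3\varepsilon}{4},\ \frac{3(1-\varepsilon)}{4}\Big\}.
$$
The depth rises with slope $3/4$ until $\varepsilon_0=1/3$, when $x$ is the median of $F_\varepsilon$. It then falls to zero.

## 6. DISCUSSION

The original derivation is already elementary, and the gain here is one of economy. The quantities $a$ and $b$ come from [7], whose three cases amount to evaluating
$$
\min\{(1-\varepsilon)a+\varepsilon,\ (1-\varepsilon)b\}.
$$
Formula (1) has $d$ in place of $a$, because its first infimum runs over all of $\mathscr H_x$ rather than over one part of a partition. The difference quotient then depends on the contaminating point only through the nonnegative gap $b-d$, and its limit can be read off. Ties and the case $z=x$ need no separate treatment. Encoding a constraint by the value $+\infty$ is a standard device of convex analysis [6].

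The general route of [1, 8] shows that the derivative of $\inf f$ in a direction $g$, for bounded $f$ and $g$, is
$$
\lim_{\eta\downarrow0}\ \inf\{g: f\leq\inf f+\eta\}.
$$
Taking $f(H)=P_F(H)$ and $g(H)=\mathbf 1\{z\in H\}-P_F(H)$ recovers (2). That theorem covers more perturbations, but its proof in [1] needs separate upper and lower estimates over sets of near-optimizers, and it yields only the limit. For a point mass, the exact identity (1) replaces both estimates.

These comparisons are with the proofs in [7] and [1]; I have not been able to consult the full argument of [10]. No priority is claimed for formula (2) or for its value at ties. The contribution is the proof through (1), together with the parallel treatment of deletion through (3).
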